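# Change point analysis in high dimension – the detection boundary under orthogonal invariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many observations are needed to detect a change in the distribution of high-dimensional sample covariance matrices when rotations are disregarded. Each observation is an $m\times m$ Wishart matrix with $r\le m^{\beta}$ degrees of freedom, where $\beta<1$. Its population covariance is drawn afresh from a completely unknown law on well-conditioned matrices. Let $M=\prod_{k\ge1}\max\{1,m(r/m)^{k/2}\}$. In a sample of size $n$, all changes of a given size in total variation are detectable exactly when the shorter segment has length at least of order $\max\{\sqrt M,M/\sqrt n\}$. A central change therefore needs $n\asymp M^{2/3}$, which is polynomial in $m$, whereas exponentially many observations are needed without the invariance. For large $r$, the boundary is attained by a closed-form statistic built from finitely many traces. The Hankel transform test, at its standard scaling, can have trivial power at every polynomial sample size.

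## 1 Introduction

Daily or weekly sample covariance matrices are a common summary of financial data, and one wants to know whether their distribution has changed. Parametric methods assign one population covariance matrix to each regime. Their high-dimensional theory includes minimax rates [15, 18] and tests based on eigenvalues [6]. It does not cover stochastic volatility, where the population covariance is itself redrawn for every block of data.

Non-parametric methods compare whole distributions. Lukić and Milošević [12] built such a change point test from the orthogonally invariant Hankel transform of [8]. Their null hypothesis allows each observation to be rotated separately. Related two-sample tests appear in [13, 17], and all of these are studied in fixed dimension. In [12], power already drops between dimensions two and three. The last example there, 28 assets observed in blocks of five days, leaves the high-dimensional problem open.

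We solve this problem for arbitrary mixtures of well-conditioned Wishart laws with $r\le m^\beta$. The main result, Theorem 2, gives the minimax detection boundary up to constant factors, for every sample size and change point location. The optimal test has three steps:

1) estimate the first few power sums of the population eigenvalues from each observation;
2) round these estimates at the scale of their noise, which produces one of about $M$ labels;
3) compare the two ends of the sample by a weighted count of coinciding labels.

The main difficulty is to prove that the labels lose almost no information, simultaneously for all mixtures. This is Theorem 1.

The closest earlier results concern a single, non-random population matrix. Li, Nguyen and Woodruff [11] and Kong and Valiant [9] showed that its $k$-th spectral moment becomes estimable at $r\asymp m^{1-2/k}$, and we use their cycle estimator. The same exponents occur in the density approximations of Chételat and Wells [4] for white Wishart matrices. Moment matching also underlies recent work on quantum spectrum estimation [1, 7]. For finite alphabets, the testing rates are due to [2, 3]. In that part of the argument we use the reweighting and the prior of Diakonikolas and Kane [5], and include the proofs for completeness.

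Section 2 defines the model and the statistic. Section 3 reduces the model to a finite alphabet. Section 4 derives the detection boundary and examines the Hankel transform test. Section 5 contains examples.

## 2 The test statistic

Let $W_m(r,\Sigma)$ be the law of $\sum_{a=1}^r y_ay_a'$, where the $y_a$ are independent $N(0,\Sigma)$ vectors. Fix $\kappa>1$ and $\beta,\varepsilon,\alpha\in(0,1)$, and assume $1\le r\le m^\beta$. Positive constants $c,C$ may depend on the fixed parameters, but never on $m,r,n$.

**Definition 1.** The class $\mathcal W$ consists of all mixtures $\int W_m(r,\Sigma)F(d\Sigma)$, where $F$ is any probability measure on $\{I\le\Sigma\le\kappa I\}$. For $P\in\mathcal W$, let $P^s$ be the law of the ordered eigenvalues, and put
$$d(P,Q)=\tfrac12\|P^s-Q^s\|.$$
The norm of a signed measure is its total variation, so $d\le1$.

Following [12], two random matrices are *orthogonally invariant in distribution* (OID) if one has the law of a fixed orthogonal conjugate of the other. For independent symmetric random matrices $X_1,\dots,X_n$, we test the following hypotheses.

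- $H_0$: the $X_t$ are OID. Their law is arbitrary and need not belong to $\mathcal W$.
- $H_1(N)$: there are $\tau\in[N,n-N]$ and $P,Q\in\mathcal W$ with $d(P,Q)\ge\varepsilon$, such that $X_t$ is OID with a draw from $P$ for $t\le\tau$, and with a draw from $Q$ for $t>\tau$.

The separation has to be measured on the spectra. If $P^s=Q^s$, independent Haar rotations turn the alternative into a mixture of null distributions.

Put
$$s_k=(m/r)^{k/2},\qquad K=\max\{k:s_k<m\},\qquad M=\prod_{k=1}^K\frac m{s_k}.$$
Then $1\le K\le2/(1-\beta)$ and $M\ge\sqrt m$. Moreover, $K\le r$ for large $m$. Indeed, $r=1$ gives $K=1$, while $K>r\ge2$ forces $m<r^3<K^3$.

For $\lambda\in[1,\kappa]^m$, write
$$p_k(\lambda)=\sum_i\lambda_i^k,\qquad \theta_k(\lambda)=p_k(\lambda)/s_k,$$
and let $P_\lambda$ be the spectral law of $W_m(r,\operatorname{diag}\lambda)$.

Let $k\le r$ and $D=\Gamma\operatorname{diag}(x)\Gamma'$, with $x\in\mathbb R^r$ and $\Gamma$ Haar distributed on $O(r)$. Then $E(D_{12}D_{23}\cdots D_{k1})$, read as $ED_{11}$ when $k=1$, is a polynomial in the first $k$ power sums of $x$. Substituting $\operatorname{tr}X,\dots,\operatorname{tr}X^k$ for these power sums defines $\hat p_k(X)$. For instance,
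$$\hat p_1=\frac{\operatorname{tr}X}r,\qquad \hat p_2=\frac{\operatorname{tr}X^2-(\operatorname{tr}X)^2/r}{(r-1)(r+2)}.$$
Set $T_k=\hat p_k/s_k$ and $T=(T_1,\dots,T_{K+1})$.

Take the unit lattice cubes of $\mathbb R^{K+1}$ within sup-distance $\varrho$ of the box $\prod_{k\le K+1}[0,\kappa^km/s_k]$. Cut them into cubes of side $h$, and treat the rest of the space as one further cell. The constants $\varrho$ and $h$ are chosen in Theorem 1, which also supplies a substitute partition when $r$ is below a constant $r_0$. There are $L\le CM$ cells. Let $Z_t$ be the cell of the $t$-th observation.

Put $n_0=\min\{\lfloor n/4\rfloor,L\}$ and $\ell=\lceil C_1L/\sqrt{n_0}\rceil$, where $C_1$ is a large constant. Define
$$w_j=\big(1+\#\{t:\ n-\ell-n_0<t\le n-\ell,\ Z_t=j\}\big)^{-1}$$
and
$$\mathcal U=\frac1{\ell(\ell-1)}\sum_{\substack{s,t\le\ell\\ s\ne t}}\sum_{j=1}^Lw_j\big(1_{Z_s=j}-1_{Z_{n+1-s}=j}\big)\big(1_{Z_t=j}-1_{Z_{n+1-t}=j}\big).$$
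The test statistic $\mathcal J_n$ is the larger of the values of $\mathcal U$ on the sample and on the reversed sample. We reject $H_0$ when $\mathcal J_n>\varepsilon^2/(4L)$.

## 3 Asymptotic results

The following theorem shows that, modulo rotations, the class $\mathcal W$ behaves like the class of all distributions on about $M$ symbols.

**Theorem 1.** *For every $\eta\in(0,1)$ there are $C,m_0,r_0$ such that the following hold for $m\ge m_0$ and $1\le r\le m^\beta$.*

*(a) For all $\lambda,\lambda'\in[1,\kappa]^m$,*
$$\|P_\lambda-P_{\lambda'}\|\le C\max_{k\le K+1}|\theta_k(\lambda)-\theta_k(\lambda')|+C\sqrt{r/m}.$$

*(b) There are a partition of the space of spectra into at most $CM$ cells $B$, and probability measures $\nu_B$, such that*
$$\Big\|P^s-\sum_BP^s(B)\,\nu_B\Big\|\le\eta\qquad\text{for every }P\in\mathcal W.$$
*For $r\ge r_0$, one may use the partition of Section 2 with suitable constants $\varrho,h$.*

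*(c) There are at least $M/C$ vectors $\lambda^j\in[1,\kappa]^m$ and disjoint sets $A_j$ with $P_{\lambda^j}(A_j)\ge1-\eta$.*

**Proof.** Put $J=2K+2$ and $\zeta=r^{-1/2}+(r/m)^{1/2}$.

Step (I) approximates $T_k$ by a sum over cycles of rows of the data. Step (II) shows that the same sum approximates the score in certain directions. Step (III) joins any two population spectra using only those directions. Steps (IV) and (V) deduce the three assertions.

**Step (I).** Let $(z_{ia})$ be an $m\times r$ standard Gaussian matrix, with rows $z_i$ and columns $z^a$, both regarded as column vectors. Put $Y=(\sqrt{\lambda_i}z_{ia})$ and
$$X=YY',\qquad G=Y'Y=\sum_i\lambda_iz_iz_i',$$
$$H_i=z_iz_i'-I_r,\qquad \tilde H_a=z^a(z^a)'-I_m.$$
Let $\mathcal S$ be the $\sigma$-field generated by the spectrum of $X$, or equivalently of $G$.

For $k\le J+1$ and cyclically indexed $k$-tuples $\mathbf i,\mathbf a$, define
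$$g(\mathbf i,\mathbf a)=\prod_{l=1}^k(H_{i_l})_{a_{l-1}a_l},\qquad \tilde g(\mathbf i,\mathbf a)=\prod_{l=1}^k(\tilde H_{a_l})_{i_li_{l+1}}.$$
In $g$ the entries of $\mathbf i$ are required to be distinct, and in $\tilde g$ those of $\mathbf a$.

The $H_i$ are independent and centred, and $E(H_i)_{ab}(H_i)_{cd}=\delta_{ac}\delta_{bd}+\delta_{ad}\delta_{bc}$. Two products $g$ are therefore orthogonal unless they involve the same set of rows and the same set of columns. Each product has a bounded second moment and is correlated with boundedly many others. Hence, for any index set $\mathcal I$ and real coefficients $c_{\mathbf i\mathbf a}$,
$$\Big\|\sum_{(\mathbf i,\mathbf a)\in\mathcal I}c_{\mathbf i\mathbf a}\,g(\mathbf i,\mathbf a)\Big\|_2\le C|\mathcal I|^{1/2}\max|c_{\mathbf i\mathbf a}|.\tag{1}$$
The same bound holds for $\tilde g$.

Let $\mathcal C_k=\sum\lambda_{i_1}\cdots\lambda_{i_k}g(\mathbf i,\mathbf a)$, summed over all admissible pairs, and define $\tilde{\mathcal C}_k$ likewise from $\tilde g$. When both tuples have distinct entries, $g=\tilde g$. Applying (1) to the remaining terms gives
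$$\|\mathcal C_k-\tilde{\mathcal C}_k\|_2\le C(mr)^{k/2}r^{-1/2}.$$

Now let $k\le r$. Write $(r)_k=r(r-1)\cdots(r-k+1)$ and $\Lambda=\operatorname{diag}\lambda$. The cycle estimator of [9, 11] is
$$U_k=\frac1{(r)_k}\sum_{\mathbf a\text{ distinct}}G_{a_1a_2}\cdots G_{a_ka_1}=\frac1{(r)_k}\sum_{\mathbf a\text{ distinct}}\operatorname{tr}\prod_{l=1}^k\Lambda(I+\tilde H_{a_l}).$$
The law of $G$ is invariant under orthogonal conjugation, so $E(U_k\mid\mathcal S)=\hat p_k(X)$.

Expand the last product. The term with no factor $\tilde H$ is $p_k$, and the term with $k$ such factors is $\tilde{\mathcal C}_k/(r)_k$. By (1), the terms with $j$ such factors have norm at most $C(mr)^{j/2}/r^j=Cs_j$. Conditioning on $\mathcal S$ gives
$$\|T_k-\theta_k\|_2\le C,\qquad \Big\|T_k-\theta_k-\frac{E(\mathcal C_k\mid\mathcal S)}{(r)_ks_k}\Big\|_2\le C\zeta.\tag{2}$$

**Step (II).** Put $\Delta_i=H_i/\lambda_i$. Let $\varphi$ be a bounded function of the spectrum. Differentiating the Gaussian density of $Y$ shows that the derivative of $E_\lambda\varphi$ in a direction $v\in\mathbb R^m$ is $E_\lambda(\varphi S_v)$, where
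$$S_v=\tfrac12E\Big(\sum_iv_i\operatorname{tr}\Delta_i\ \Big|\ \mathcal S\Big).$$

Call $v$ *elementary of order $k$* if it is supported on $k$ coordinates at which $\lambda$ has distinct values $x_1,\dots,x_k$, and its entries there are
$$\sigma\Big/\prod_{l'\ne l}(x_l-x_{l'}),\qquad l=1,\dots,k,$$
for one sign $\sigma\in\{-1,1\}$. In that case $\sum_iv_if(\lambda_i)$ equals $\sigma$ times the divided difference $f[x_1,\dots,x_k]$.

We claim that, for an elementary $v$ of order $k\le J+1$, we can write $S_v=S'+S''$ with
$$\|S'\|_2\le\frac C{s_k},\qquad \|S''\|_2\le C\|v\|_1\frac{\sqrt r}{m^2},\qquad S'=0\ \text{ if }k=J+1.\tag{3}$$
Moreover, if $k\le\min\{J,r\}$, there is a number $b$ with $|b|\le1/s_k$ such that
$$\|S'-b(T_k-\theta_k)\|_2\le C\zeta/s_k.\tag{4}$$

To prove this, take a real symmetric $r\times r$ matrix $A$, and put $R(x)=2\mathrm iA(I-2\mathrm ixA)^{-1}$. Gaussian integration and independence give, for distinct $j_1,\dots,j_q$,
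$$E\big[\operatorname{tr}(\Delta_{j_1}\cdots\Delta_{j_q})e^{\mathrm i\operatorname{tr}AG}\big]=\operatorname{tr}\big(R(\lambda_{j_1})\cdots R(\lambda_{j_q})\big)\,Ee^{\mathrm i\operatorname{tr}AG}.\tag{5}$$

The matrices $R(x)$ commute and satisfy $R(x)=R(y)+(x-y)R(x)R(y)$. Let $\mathbf j$ be a $J$-tuple of distinct indices, and put $f_q(x)=\prod_{l\le q}(x-\lambda_{j_l})$. Iteration yields Newton's interpolation formula
$$R(x)=\sum_{q=1}^Jf_{q-1}(x)\prod_{l\le q}R(\lambda_{j_l})+f_J(x)R(x)\prod_{l\le J}R(\lambda_{j_l}).\tag{6}$$

Give $\mathbf j$ a probability $\omega(\mathbf j)$ proportional to $\prod_l\lambda_{j_l}^2$, and set
$$V_q=\sum_{\mathbf j}\omega(\mathbf j)\Big(\sum_iv_if_{q-1}(\lambda_i)\Big)\operatorname{tr}(\Delta_{j_1}\cdots\Delta_{j_q}),$$
$$V_*=\sum_iv_i\sum_{\mathbf j}\omega(\mathbf j)f_J(\lambda_i)\operatorname{tr}(\Delta_i\Delta_{j_1}\cdots\Delta_{j_J}).$$
Only distinct indices contribute to $V_*$, because $f_J(\lambda_i)=0$ when $i$ occurs in $\mathbf j$. By (5), (6) and uniqueness of Fourier transforms, $\sum_iv_i\operatorname{tr}\Delta_i$ and $\sum_qV_q+V_*$ have the same conditional expectation given $G$. We may therefore take
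$$S'=\tfrac12E\Big(\sum_{q=1}^JV_q\ \Big|\ \mathcal S\Big),\qquad S''=\tfrac12E(V_*\mid\mathcal S).$$

Applying (1) separately for each $i$ gives
$$\|V_*\|_2\le C\|v\|_1m^{-J}(m^Jr^{J+1})^{1/2}=C\|v\|_1\frac{\sqrt r}{s_{K+1}^2}\le C\|v\|_1\frac{\sqrt r}{m^2}.$$
The divided difference $f_{q-1}[x_1,\dots,x_k]$ is zero for $q<k$, equals one for $q=k$, and is bounded for $q>k$. Thus $V_q=0$ for $q<k$. For $q\ge k$, summing out $j_{q+1},\dots,j_J$ and using (1) gives $\|V_q\|_2\le C/s_q$. This proves (3).

The marginal probability of $(j_1,\dots,j_k)$ is $(1+O(1/m))\,p_2^{-k}\prod_{l\le k}\lambda_{j_l}^2$. Consequently,
$$\|V_k-\sigma p_2^{-k}\mathcal C_k\|_2\le C/(ms_k).$$
The terms with $q>k$ have norm at most $C/s_{k+1}\le C\zeta/s_k$. Now (2) gives (4) with $b=\sigma(r)_ks_k/(2p_2^k)$. Since $p_2\ge m$, we have $|b|\le1/s_k$.

**Step (III).** We construct a continuous path in $[1,\kappa]^m$ from $\lambda$ to a permutation of $\lambda'$, with the following properties.

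- It consists of finitely many arcs. In the interior of each arc, the velocity is continuous and elementary of a fixed order $k\le J+1$.
- Its $\ell^1$ length is at most $\kappa m$.
- For $k\le J$, the total time $t_k$ spent on arcs of order $k$ satisfies
$$t_k\le C\max_{j\le k}|p_j(\lambda)-p_j(\lambda')|.\tag{7}$$

This is a quantitative relative of the connectedness of Vandermonde varieties, studied by Arnold, Givental and Kostov (see [10]).

For the current point $\mu$ of the path, let
$$\xi(x)=\#\{i:\lambda_i'>x\}-\#\{i:\mu_i>x\}.$$
Match equal coordinates of $\mu$ and $\lambda'$ as far as possible. Then $\xi$ jumps upwards at the unmatched coordinates of $\mu$, and downwards at those of $\lambda'$.

A maximal interval on which $\xi>0$ thus has an unmatched coordinate of $\mu$ at its left end and one of $\lambda'$ at its right end. For a maximal interval on which $\xi<0$, the ends are exchanged. Moving that coordinate of $\mu$ into its interval reduces $|\xi|$ by one on the part traversed, and creates no new sign.

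Suppose $\xi\not\equiv0$ has $k^*-1$ sign changes, and put $k=\min\{k^*,J+1\}$. Choose $k$ such intervals with alternating signs, and let $\sigma$ be the sign of the rightmost. The $l$-th interval then has sign $\sigma(-1)^{k-l}$. Let $x_1\le\dots\le x_k$ be the associated coordinates of $\mu$. Equality $x_l=x_{l+1}$ occurs only where a negative interval ends and a positive one begins. The jump of $\xi$ there is at least two, so two different unmatched coordinates are available.

Let $F(x)=\prod_l(x-x_l)$. At time $u\ge0$, place these $k$ coordinates at the roots of $F(x)=\sigma u$.

A simple root has velocity $\sigma/F'(x_l)$, of sign $\sigma(-1)^{k-l}$, so it moves into its interval. Near a double root $x_l=x_{l+1}$, the polynomial $F$ has sign $(-1)^{k-l-1}=\sigma$. That root therefore splits into two real roots, one entering each interval. While the roots lie inside their disjoint intervals, they are simple and move monotonically, and the velocity is elementary of order $k$.

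Since $F$ is bounded on $[1,\kappa]$, some root reaches the far end of its interval in finite time. We end the arc there. At least one more coordinate is now matched, so the construction finishes after at most $m$ arcs. The total length is the initial value of $\int|\xi|$, which is at most $\kappa m$.

It remains to prove (7). The number $k^*$ never increases, and arcs of order greater than $k$ preserve $p_1,\dots,p_k$. At the start of the first arc of order $k\le J$, these power sums therefore still have their initial values.

At that moment, choose a monic polynomial $f$ of degree $k-1$, with zeros in $[1,\kappa]$, such that $\sigma f\xi\ge0$. This inequality persists along the path, and all arcs of order $k$ have the same sign $\sigma$. Since
$$\int jx^{j-1}\xi(x)\,dx=p_j(\lambda')-p_j(\mu),$$
the quantity $\sigma\int f\xi$ starts below the right side of (7). It remains nonnegative, and on arcs of order $k$ its derivative is $-f[x_1,\dots,x_k]=-1$. This proves (7).

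**Step (IV).** Integrate (3) along the path. The terms $S''$ contribute at most $C\sqrt r/m$. For $K+2\le k\le J$ we have $t_k\le Cm$, so the terms $S'$ of these orders contribute at most
$$Cm/s_{K+2}\le C\sqrt{r/m}.$$
For $k\le K+1$, inequality (7) gives
$$t_k/s_k\le C\max_{j\le k}|\theta_j(\lambda)-\theta_j(\lambda')|.\tag{8}$$
This proves (a).

For (b), first let $r\ge r_0\ge K+1$, and write $\theta=(\theta_1,\dots,\theta_{K+1})$. By (2), we can fix $\varrho$ so that
$$P_\lambda\big(|T-\theta(\lambda)|_\infty>\varrho\big)\le\eta/4\qquad\text{for all }\lambda.$$
Say that a unit cube $\mathcal Q$ is *near* $\lambda$ if its distance from $\theta(\lambda)$ is at most $\varrho$. Each $\lambda$ has boundedly many near cubes. For each cube that is near some vector, fix one such vector $\lambda_{\mathcal Q}$. We identify cubes with their preimages under $T$. The constants in the next two paragraphs may depend on $\varrho$, but not on $h$.

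Let $\mathcal Q$ be near $\lambda$. Follow the path of Step (III) from $\lambda_{\mathcal Q}$ to a permutation of $\lambda$, with time $u\in[0,u_1]$. By (3), (4), (8) and the bounds just obtained, the score has the form $b_u\cdot(T-\theta(u))+e_u$, where $b_u\in\mathbb R^{K+1}$ and
$$\int_0^{u_1}|b_u|\,du\le C,\qquad\int_0^{u_1}\|e_u\|_2\,du\le C\zeta.$$
On an arc of order $k$, the coordinate $\theta_j$ is constant for $j<k$ and has speed at most $C/s_k$ otherwise. By (8), $\theta(u)$ stays within a bounded distance of $\mathcal Q$.

For a cell $B\subset\mathcal Q$ with centre $x_B$, the function
$$c_B(u)=\exp\int_u^{u_1}b_s\cdot(x_B-\theta(s))\,ds$$
is therefore bounded. For $|\varphi|\le1$,
$$\Big|\frac d{du}\sum_{B\subset\mathcal Q}c_B(u)E_u(\varphi1_B)\Big|=\Big|\sum_{B\subset\mathcal Q}c_B(u)E_u\big[\varphi1_B\{b_u\cdot(T-x_B)+e_u\}\big]\Big|\le C\big(h|b_u|+\|e_u\|_2\big).$$
Integrating, and using $c_B(u_1)=1$, we obtain
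$$\Big\|P_\lambda|_{\mathcal Q}-\sum_{B\subset\mathcal Q}c_B(0)\,P_{\lambda_{\mathcal Q}}|_B\Big\|\le C(h+\zeta).$$

Let $\nu_B$ be $P_{\lambda_{\mathcal Q}}$ conditioned on $B$, and choose it arbitrarily where this is undefined. Sum over the near cubes, and take $h$ small and $r_0,m_0$ large. For every $\lambda$ we find numbers $a_B\ge0$ with
$$\Big\|P_\lambda-\sum_Ba_B\nu_B\Big\|\le\eta/2.\tag{9}$$
Each $\nu_B$ with $a_B>0$ is carried by $B$, so $\sum_B|P_\lambda(B)-a_B|\le\eta/2$. Hence $\|P_\lambda-\sum_BP_\lambda(B)\nu_B\|\le\eta$. Integrating over the mixing law proves (b) in this case.

For $r<r_0$, define unit cubes and nearness using only $T_1,\dots,T_K$. The coordinate $\theta_{K+1}$ is bounded. By (a), for any fixed $\eta'>0$ and large $m$, the laws $P_\lambda$ for which $\mathcal Q$ is near $\lambda$ have an $\eta'$-net $P_1,\dots,P_D$ of bounded size.

Put $\nu=\sum_jP_j$, and split $\mathcal Q$ according to the integer parts of the $D$ functions $(D/\eta')\,dP_j/d\nu$. This creates boundedly many cells. Each $P_j|_{\mathcal Q}$ is within $\eta'$ of a nonnegative combination of the restrictions of $\nu$ to these cells. For small $\eta'$ we again obtain (9), and hence (b).

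**Step (V).** Let $\lambda$ contain $K$ values $x_1,\dots,x_K$, each repeated $\lfloor m/K\rfloor$ times, with the remaining coordinates equal to one. The map $x\mapsto(\sum_lx_l^k)_{k\le K}$ has a nonzero Vandermonde Jacobian when the $x_l$ are distinct. Its image on $(1,\kappa)^K$ therefore contains a cube. It follows that the vectors $(\theta_1,\dots,\theta_K)$ fill a box with sides $cm/s_k$.

For any large fixed $\varrho$, this box contains at least $(c/(3\varrho))^KM$ points at mutual sup-distance at least $3\varrho$. Let $A_j$ be the event that $(T_1,\dots,T_K)$ lies within $\varrho$ of the $j$-th point. These events are disjoint, and (2) gives $P_{\lambda^j}(A_j)\ge1-C/\varrho^2$. This proves (c). ∎

## 4 Power study

In this section we find the best power available to any test. Define the minimax risk
$$\mathcal R(n,N)=\inf_\phi\Big\{\sup_{H_0}E\phi+\sup_{H_1(N)}E(1-\phi)\Big\},$$
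where the infimum is over all tests based on the full matrices $X_1,\dots,X_n$.

**Theorem 2.** *There are $c,C,m_0$, depending only on $\beta,\kappa,\varepsilon,\alpha$, with the following property. Let $m\ge m_0$, $1\le r\le m^\beta$ and $1\le N\le n/2$, and put*
$$N_*=\max\Big\{\sqrt M,\ \frac M{\sqrt n}\Big\}.$$

*(a) If $N\ge CN_*$, then $\mathcal R(n,N)\le\alpha$, and the test based on $\mathcal J_n$ achieves this bound.*

*(b) If $N\le cN_*$, then $\mathcal R(n,N)\ge1-\alpha$. This remains true when $H_0$ is restricted to i.i.d. samples from $\mathcal W$.*

**Proof.** Step (I) proves (a). Step (II) constructs two priors, and Step (III) shows that they cannot be distinguished.

**Step (I).** Use the partition of Theorem 1(b) with $\eta=\varepsilon/2$. For large $C$ we have $N\ge2\ell$, and hence $\ell+n_0\le n/2$.

Under $H_0$, the labels are i.i.d. Under $H_1(N)$, we may reverse the sample if necessary and assume $\tau\le n/2$. In both cases the first $\ell$ labels have a common law $p$, and the last $\ell+n_0$ have a common law $q$. Under $H_0$ we have $p=q$. Under $H_1(N)$, Theorem 1(b) gives $\|p-q\|_1\ge\varepsilon$.

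Condition on the weights. Then $\mathcal U$ is the average inner product between distinct members of a family of $\ell$ i.i.d. vectors. Their covariance matrix is at most $\operatorname{diag}(w_j(p_j+q_j))$, and their mean has squared norm
$$D=\sum_jw_j(p_j-q_j)^2.$$
Put $v^2=\sum_jw_j^2(p_j+q_j)^2$ and $v_0^2=\sum_jw_j^2q_j^2$. The variance formula for a U-statistic of order two, together with $w_j\le1$, gives
$$E(\mathcal U\mid w)=D,\qquad \operatorname{Var}(\mathcal U\mid w)\le\frac{2v^2}{\ell(\ell-1)}+\frac{4vD}\ell,\qquad v\le2v_0+\sqrt D.$$
The count in $w_j$ is binomial, so $Ew_j^2\le Ew_j\le1/(n_0q_j)$ whenever $q_j>0$. Thus $Ev_0^2\le1/n_0$.

Under $H_0$, Chebyshev's inequality bounds the rejection probability by $CL^2/(\ell^2n_0)\le C/C_1^2$.

Under $H_1(N)$, the Cauchy–Schwarz inequality gives
$$D\ge\frac{\varepsilon^2}{\sum_j1/w_j}=\frac{\varepsilon^2}{L+n_0}\ge\frac{\varepsilon^2}{2L}.$$
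With $x=v/(\ell D)$, the conditional probability of acceptance is at most $C(x^2+x)$. Since $Ex^2\le C(L^2/n_0+L)/\ell^2\le C/C_1^2$, a large $C_1$ proves (a).

**Step (II).** Apply Theorem 1(c) with $\eta=(1-\varepsilon)/4$, and now let $L\ge M/C$ be the number of vectors $\lambda^j$. To a probability vector $p$, associate the mixture
$$P_p=\sum_jp_jW_m(r,\operatorname{diag}\lambda^j)\in\mathcal W.$$
The sets $A_j$ show that $d(P_p,P_q)\ge\frac12\|p-q\|_1-2\eta$. The matrices can be simulated from their labels. It is therefore enough to prove (b) for observed labels, with $\tau=N$ and $\frac12\|p-q\|_1\ge(1+\varepsilon)/2$.

Fix a small $\delta>0$ and a large $A$. Put $\pi=n/L$ if $n\le\delta L$, and $\pi=0$ otherwise. Independently for each label $j$, choose weights as follows.

- With probability $\pi$ the label is *heavy*, and $u_j=v_j=\delta/n$.
- Otherwise it is *light*, and $u_j=\xi_j/L$, $v_j=1/L$.

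Under the null prior, $\xi_j=1$. Under the alternative prior, $\xi_j=1/\delta$ with probability $\delta$, and $\xi_j=0$ otherwise. Let $p$ and $q$ be the normalizations of $u$ and $v$.

The total light weight in each of $u,v$ has mean $1-\pi$ and variance at most $1/(\delta L)$. The total heavy weight has mean at most $\delta$. Under the alternative, so does the $v$-weight of the light labels with $\xi_j\ne0$. For large $L$, it follows that, with probability at least $1-3\sqrt\delta$, both total weights are at least $1/2$ and, under the alternative, $\frac12\|p-q\|_1\ge1-4\sqrt\delta$.

Given the weights, observe independent Poisson counts with means $ANu_j$ and $Anv_j$. Arranged in random order, they give independent samples from $p$ and $q$. On the preceding event, the sample sizes are at least $N$ and $n$, except with probability $O(1/A)$.

Any test for the labels thus yields a test between the two priors, based on the counts, whose risk is larger by at most $O(\sqrt\delta+1/A)$. The implied constant is absolute. Fix $\delta$ and $A$ so that this is at most $\alpha/2$ and $1-4\sqrt\delta\ge(1+\varepsilon)/2$.

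**Step (III).** Under either prior, the $L$ pairs of counts are i.i.d. Let $\chi^2$ be the chi-square divergence of the alternative law of one pair from its null law. The divergence for all pairs is $(1+\chi^2)^L-1$, so it suffices to make $L\chi^2$ small. Put $x=AN/L$, which is bounded.

If $n>\delta L$, then $\pi=0$. With $\xi'$ an independent copy of $\xi$,
$$\chi^2=Ee^{x(\xi-1)(\xi'-1)}-1\le Cx^2.$$
Hence $L\chi^2\le CN^2/L$. In this case $N_*\le C\sqrt L$, so the bound is small for small $c$.

Now let $n\le\delta L$, and write $\mathrm{Po}_x$ for the Poisson probability function with mean $x$. The two probabilities of the count pair $(i,j)$ differ by $(1-\pi)\,d_i\,\mathrm{Po}_{A\pi}(j)$, where
$$d_i=E\,\mathrm{Po}_{x\xi}(i)-\mathrm{Po}_x(i).$$
Because $E\xi=1$, we have $|d_i|\le Cx^2$ for $i\le1$. For $i\ge2$, we have $|d_i|\le(x/\delta)^i/i!$.

For $i\le1$, bound the null probability from below by its light part $(1-\pi)\mathrm{Po}_x(i)\mathrm{Po}_{A\pi}(j)$. For $i\ge2$, use its heavy part $\pi\,\mathrm{Po}_y(i)\mathrm{Po}_{A\delta}(j)$, where $y=A\delta N/n$. Both $y$ and $x^2/y$ are bounded, and $\sum_j\mathrm{Po}_{A\pi}(j)^2/\mathrm{Po}_{A\delta}(j)\le e^{A\delta}$. Therefore
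$$\chi^2\le Cx^3+\frac C\pi\sum_{i\ge2}\frac1{i!}\Big(\frac{x^2}{\delta^2y}\Big)^i\le Cx^3+\frac{Cx^4}{\pi y^2}\le C\frac{N^2n}{L^3}.$$
In this case $N_*\le CL/\sqrt n$, so $L\chi^2$ is again small for small $c$. This proves (b). ∎

We now turn to the Hankel transform statistic of [12]. For matrices $S_1,\dots,S_n$ it equals
$$\mathcal I_{n,\gamma,\nu}=\max_{1\le k<n}c_k\Big\|\frac1k\sum_{t\le k}\Phi(S_t)-\frac1{n-k}\sum_{t>k}\Phi(S_t)\Big\|^2,\qquad c_k=\frac{(k(n-k))^{1+\gamma}}{n^{1+2\gamma}}.$$
Here $\Phi$ takes values in a Hilbert space. With $\mu=\nu+(m+1)/2$,
$$\langle\Phi(S),\Phi(S')\rangle=e^{-\operatorname{tr}S-\operatorname{tr}S'}\sum_\pi\frac{C_\pi(S)C_\pi(S')}{[\mu]_\pi\,|\pi|!\,C_\pi(I_m)}.\tag{10}$$
The sum is over partitions with at most $m$ parts, $C_\pi$ is the zonal polynomial, and $[\mu]_\pi=\prod_{(i,j)\in\pi}(\mu-\frac{i-1}2+j-1)$. This expression also applies to singular matrices.

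**Theorem 3.** *Let $\gamma\in(0,1]$, and let $\nu\ge0$, possibly depending on $m$. Suppose that $r,n\to\infty$, with $r\le m^\beta$ and $n$ bounded by a fixed power of $m$. Apply the level $\alpha$ permutation test based on $\mathcal I_{n,\gamma,\nu}$ to the sample covariance matrices $S_t=X_t/r$. There are alternatives in $H_1(\lfloor n/2\rfloor)$ against which its power is at most $\alpha+o(1)$.*

**Proof.** Put $\delta=(1-\varepsilon)/2$ and
$$P=\delta W_m(r,I)+(1-\delta)W_m\big(r,\tfrac{1+\kappa}2I\big),\qquad Q=\delta W_m(r,I)+(1-\delta)W_m(r,\kappa I).$$
The trace separates the three components, so $d(P,Q)\to1-\delta>\varepsilon$. Call an observation *common* if it comes from $W_m(r,I)$. We show that a single common observation dominates the statistic.

**Step (I).** Write $S_t=\rho_t\Theta_t$, with $\rho_t=\operatorname{tr}S_t$. Given the component, $\rho_t$ and $\Theta_t$ are independent. For a common observation, $r\rho_t\sim\chi^2_{mr}$.

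Put $u=\sqrt{m/r}\,\log m$. We use the standard tail bounds for chi-square variables and for the norm of a Gaussian matrix. With probability tending to one, every $t$ satisfies $\|\Theta_t\|_{\rm op}\le2/r$, and every $\rho_t$ is within $u$ of the mean of its component.

Let $F_t(\rho)$ be the series in (10) at $S=S'=\rho\Theta_t$. Zonal polynomials have nonnegative coefficients, vanish when $\pi$ has more parts than the rank, and satisfy $\sum_{|\pi|=k}C_\pi(S)=(\operatorname{tr}S)^k$ (see [16, Chapter 7]). For the contributing partitions,
$$C_\pi(S)\le\|S\|_{\rm op}^{|\pi|}C_\pi(I_m),\qquad[\mu]_\pi\ge(m/4)^{|\pi|}.$$
Thus $0\le\log F_t(\rho)\le8\rho^2/(mr)$. Since $\log F_t$ is convex in $\log\rho$, we also have $\rho(\log F_t)'(\rho)\le\log F_t(e\rho)$.

Put $\psi_t(\rho)=-\log\|\Phi(\rho\Theta_t)\|=\rho-\frac12\log F_t(\rho)$. On $[m/2,2\kappa m]$, for large $r$,
$$\psi_t(\rho)=\rho+O(m/r),\qquad\psi_t'(\rho)\ge1/2.$$
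So, with probability tending to one, the minimum of $\psi_t(\rho_t)$ is attained at a common observation, and all non-common values exceed it by at least $cm$. By exchangeability, the position $t_*$ of the common minimizer is uniform on $\{1,\dots,n\}$.

**Step (II).** Fix a common $t$ with $\|\Theta_t\|_{\rm op}\le2/r$, and condition on everything except $\rho_t$. Consider the values $\rho_t\in[m-u,m+u]$ for which $t$ is the common minimizer with a margin below $10\log n$. They form an interval of length at most $20\log n$. On the interval of length $\log^2m$ immediately to its left, $t$ is still the common minimizer.

On both intervals, the logarithmic derivative of the density of $\rho_t$ is $O(ur/m)=o(\log^{-2}m)$. The probability of the first interval is therefore $O(1/\log m)$ times the probability that $t=t_*$. Summing over $t$ shows that, with probability tending to one,
$$\|\Phi(S_t)\|\le n^{-10}\|\Phi(S_{t_*})\|\qquad\text{for all }t\ne t_*.$$

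**Step (III).** On this event, consider any ordering of the sample. Let $j$ be the position of the dominant observation, and put $i=\min\{j,n+1-j\}$. Since $c_k/k^2$ is decreasing and $c_k=c_{n-k}$,
$$\mathcal I_{n,\gamma,\nu}^{1/2}=\|\Phi(S_{t_*})\|\big(\sqrt{c_i}/i+O(n^{-9})\big).$$
For $i\le(n+1)/2$, consecutive values of $\sqrt{c_i}/i$ differ by at least $cn^{-3/2}$. Every ordering with a smaller $i$ thus gives a larger statistic, and the permutation p-value is at least $2(i-1)/n$. Rejection requires $\min\{t_*,n+1-t_*\}\le1+\alpha n/2$, which has probability $\alpha+o(1)$. ∎

## 5 Examples

### 5.1 Example 1 – a central change point

For $N\asymp n$, Theorem 2 shows that the necessary and sufficient sample size has order $M^{2/3}$. Its form changes each time $r$ passes one of the values $m^{1-2/k}$.

| Degrees of freedom | $M$ | Order of the sample size |
|---|---|---|
| $1\le r\le m^{1/3}$ | $m^{1/2}r^{3/2}$ | $m^{1/3}r$ |
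| $m^{1/3}\le r\le m^{1/2}$ | $r^3$ | $r^2$ |
| $m^{1/2}\le r\le m^{3/5}$ | $r^5/m$ | $r^{10/3}m^{-2/3}$ |
| $m^{1-2/k}\le r\le m^{1-2/(k+1)}$ | $m^k(r/m)^{k(k+1)/4}$ | $m^{2k/3}(r/m)^{k(k+1)/6}$ |

For a given $r$, the difficulty is not monotone in the dimension. It decreases until $m=r^2$, stays of order $r^2$ until $m=r^3$, and then grows like $m^{1/3}$. Near the ends of the sample, segments of length of order $\sqrt M$ become detectable once $n\ge M$. No further increase of $n$ improves this order.

### 5.2 Example 2 – testing without the invariance

Suppose that the null hypothesis is equality in distribution, and that $d$ is replaced by the total variation distance between the matrix laws. Then segments of length at least $e^{cmr}$ are necessary.

To see this, take $\Sigma_j=I+(\kappa-1)\Pi_j$, where the $\Pi_j$ are independent uniform projections of rank $\lfloor m/2\rfloor$. Let
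$$B_j=\big\{X:\ \operatorname{tr}(\Pi_jX)\ge(\tfrac12+c)\operatorname{tr}X>0,\ \ \|X\|_F\le C\operatorname{tr}X/\sqrt r\big\}.$$
For suitable constants and large $m$, the law of large numbers and Markov's inequality give $W_m(r,\Sigma_j)(B_j)\ge1-\eta/4$.

A $\Lambda$-Lipschitz function of a Haar matrix in $SO(m)$ exceeds its mean by $t$ with probability at most $e^{-(m-2)t^2/(24\Lambda^2)}$ [14, Theorem 5.17]. Taking $\Lambda=2\|X\|_F$ shows that any fixed $X$ belongs to $B_j$ with probability at most $e^{-c'mr}$.

Take $\lfloor e^{c'mr/2}\rfloor$ projections, and remove from each $B_j$ its overlaps with the others. For some choice of the projections, at least half of the resulting disjoint sets have probability at least $1-\eta$ under their own laws. Steps (II) and (III) of Theorem 2 now apply with $L\ge e^{c'mr/3}$.

### 5.3 Example 3 – longer blocks

Suppose that $r\le m$ and $r=m^{1-o(1)}$. The bound (2) and Step (V) of Theorem 1 remain valid with any fixed number $k$ of moments in place of $K$. They give $m^{k-o(1)}$ nearly disjoint spectral laws. The proof of Theorem 2(b) then forces $N\ge m^{k/2-o(1)}$, for every $k$. Among block lengths $r\le m$, Theorem 2 therefore covers the whole range in which a polynomial number of observations can suffice.

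## Conclusion

We found the minimax boundary for detecting a change in the law of high-dimensional sample covariance matrices under the invariance hypothesis of [12], with no smoothness assumption on the mixing distribution. The invariance reduces an exponential sample size to an explicit polynomial one. The reason is that finitely many traces are asymptotically sufficient for the whole non-parametric class.

The level of the test holds under the full null hypothesis. Its power guarantee assumes independent, conditionally Gaussian blocks with population eigenvalues in $[1,\kappa]$. We have not optimized the constants or studied finite-sample performance. The sharp dependence on $\varepsilon$, models with a few very large factors, and serial dependence remain open.
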